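# Few Parameters or Low Sensitivity? A Sharp Trade-Off Between Parameter-Efficient and Full Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-Efficient Fine-Tuning (PEFT) controls $d$ weights through $k<d$ parameters. Liu et al. (2025) note that its updates form a set of measure zero, and argue separately that it is more sensitive to disturbances than Full Fine-Tuning (FFT). We ask whether the parameter count alone forces sensitivity, whatever the parametrization and the optimizer. We answer this in their quadratic model, up to universal constants. Suppose that a method leaves a fraction $\delta\le1/2$ of the excess loss on Gaussian tasks. Its best possible Lipschitz constant, relative to FFT, is $\Theta\big((d/k)\,\delta^{-1/k}\big)$. We also find the optimal size of every integer moment of the local sensitivity, which has a transition at the $k$-th moment. The lower bounds need no bound on the complexity of the parametrization and allow unlimited discrete side information. For every task distribution with finite second moment, a single rule meets all of the corresponding upper bounds.

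## 1 Introduction

FFT may move a pretrained model in any direction. PEFT methods such as LoRA [2] and BitFit [3] restrict the update to the form $g(\Phi)$, where $g:\mathbb R^k\to\mathbb R^d$. Liu et al. [1] compare the two at this level of generality. Their Theorem 1 states that the image of any continuously differentiable $g$ is a null set. Their Theorem 4 asserts that PEFT reacts more strongly than FFT to a disturbance of the gradient.

The argument for the second statement takes $g$ to be linear. Yet the optimal linear update is an orthogonal projection of the FFT update in the Hessian metric, so in that metric it never reacts more strongly. Its weakness is poor accuracy. A nonlinear $g$ can pass close to every target, so measure zero alone does not limit accuracy either. This leaves a question between the two theorems:

> If a method with $k$ parameters comes close to FFT in loss, how much more sensitive than FFT must it be?

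Covering arguments cannot answer this, because the image of $g$ may be dense. Our contributions are as follows.

- We prove that leaving a fraction $\delta$ of the loss requires a Lipschitz constant of order $(d/k)\delta^{-1/k}$. The proof turns the measure-zero property into an inequality at every scale of the error.
- We construct a rule that matches this bound for all $d$, $k$ and $\delta\le 1/2$.
- We determine all integer moments of the sensitivity. As $\delta\to0$, those below order $k$ can stay bounded, the $k$-th grows logarithmically, and higher ones grow polynomially.
- For Gaussian tasks with any covariance, we show that $k$ parameters with sensitivity $L$ are worth about $kL$ linear parameters.

## 2 A Bird's-Eye View of Fine-Tuning Rules

**Full Fine-Tuning.** We use the second-order model of [1], with Hessian $H\succ0$ and disturbance $\epsilon$:
$$\mathcal L_\epsilon(\theta_0+\Delta)=\mathcal L(\theta_0)+(\nabla\mathcal L+\epsilon)^\top\Delta+\tfrac12\Delta^\top H\Delta .$$
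Put $y=H^{1/2}\Delta$ and $x=-H^{-1/2}(\nabla\mathcal L+\epsilon)$. We call $x$ the *task*. The excess loss of the update $y$ is $\frac12|y-x|^2$, and FFT returns $y=x$. The fluctuation $\frac12\Delta\theta^\top H\Delta\theta$ used in [1] is half the squared change in $y$. We work in these coordinates, so the results hold for every $H$.

**Parameter-Efficient Fine-Tuning.** A *$k$-parameter rule* is a locally Lipschitz map $F:\mathbb R^d\to\mathbb R^d$, from tasks to updates, such that
$$F(\mathbb R^d)\subset\bigcup_{i\ge1}g_i(\mathbb R^k)$$
for some $C^1$ maps $g_i$. A single $g_i$ gives the definition of PEFT in [1]. The index $i$ also allows discrete choices, such as a mask, an adapter from a library, or a quantized dense update [4]. We assume nothing about how $F$ is computed.

**Error and Sensitivity.** For a random task $X$, a rule *has error $\delta$* if
$$\mathbb E|F(X)-X|^2\le\delta\,\mathbb E|X|^2 .$$
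Its *sensitivity* at $x$ is
$$S(x)=\limsup_{x'\to x}\frac{|F(x')-F(x)|}{|x'-x|}.$$
This equals the operator norm $\|DF(x)\|$ wherever $F$ is differentiable. We write $\|S\|_p$ for the $L^p$ norm of $S(X)$. FFT has error $0$ and $S\equiv1$.

Our reference distribution is $\mathcal N(0,I_d)$, which describes centered Gaussian gradients with covariance proportional to $H$. For this distribution $\|S\|_\infty$ is the Lipschitz constant of $F$. Throughout, $1\le k<d$, and $c,C$ denote positive universal constants.

## 3 Theory

We start with a bound on the mean sensitivity, which follows directly from Stein's identity (Theorem 1). That bound stays finite as $\delta\to0$, so we next prove an inequality that detects rare failures (Theorem 2). We then build an optimal rule (Theorem 3). Together these give the main result (Theorem 4). Finally we treat general covariances (Theorem 5).

For $0<\delta\le\frac12$ and $p\in\{1,2,\dots,\infty\}$, define
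$$
R_p=\frac dk\times
\begin{cases}
1,&p<k,\\[2pt]
\big(\log\frac1\delta\big)^{1/k},&p=k,\\[2pt]
\delta^{-(1/k-1/p)},&p>k.
\end{cases}
$$

**Theorem 1** *(Accuracy Forces Mean Sensitivity).* Let $X\sim\mathcal N(0,I_d)$. Every $k$-parameter rule with error $\delta<1$ satisfies (proof in Appendix B.1)
$$\mathbb E\,S(X)\ge(1-\sqrt\delta)\frac dk,\qquad \frac1d\,\mathbb E\|DF(X)\|_{\mathrm F}^2\ge(1-\sqrt\delta)^2\frac dk .$$

**Theorem 2** *(No Error Scale Can Be Skipped).* Let $X\sim\mathcal N(0,I_d)$, and let $F$ be a $k$-parameter rule with error $\delta>0$. Whenever $\sqrt{\delta d}\le\rho\le\sqrt d/10$, we have (proof in Appendix B.2)
$$\mathbb E\Big[\Big(1+\frac kd\,S(X)\Big)^{k}\,\mathbf 1\{\rho<|X-F(X)|<2\rho\}\Big]\ge c^k .$$

An accurate rule therefore still makes errors of every size up to a constant fraction of the task. It can make errors of a given size rare only by being very sensitive where they occur.

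**Theorem 3** *(One Rule for All Moments).* Let $X$ have any distribution with $0<\mathbb E|X|^2<\infty$, and let $0<\delta\le\frac12$. There are a $C^\infty$ map $g:\mathbb R^k\to\mathbb R^d$ and a $CR_\infty$-Lipschitz rule $F$ with values in $g(\mathbb R^k)$ such that $F$ has error $\delta$ and (proof in Appendices B.3 and B.4)
$$\|S\|_p\le CR_p\qquad\text{for all }p\in\{1,2,\dots,\infty\}.$$

The rule is a quantizer whose jumps are replaced by steep ramps. Each ramp in use takes one parameter. Where too many ramps meet, the rule moves continuously to a coarser quantizer.

**Theorem 4** *(Sharp Law of Sensitivity).* Let $X\sim\mathcal N(0,I_d)$, $0<\delta\le\frac12$ and $p\in\{1,2,\dots,\infty\}$. Taking the infimum over all $k$-parameter rules with error $\delta$, we have (proof in Appendix B.5)
$$cR_p\le\inf_F\|S\|_p\le CR_p .$$
In particular, the optimal Lipschitz constant is $\Theta\big((d/k)\,\delta^{-1/k}\big)$.

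By Theorems 3 and 4, the standard Gaussian is the hardest task distribution up to constants.

**Theorem 5** *(Exchange Rate Between Sensitivity and Parameters).* Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Put $\mathrm{Tail}(m)=\sum_{i>m}\lambda_i$. For $L\ge1$, taking the infimum over all $L$-Lipschitz $k$-parameter rules, we have (proof in Appendix B.6)
$$\tfrac14\,\mathrm{Tail}(2kL)\le\inf_F\mathbb E|F(X)-X|^2\le\mathrm{Tail}(ckL)+2^{-k}\operatorname{tr}\Sigma .$$

For integer $m$, $\mathrm{Tail}(m)$ is the squared error of the best linear method with $m$ parameters.

## 4 Comparisons

### 4.1 Robustness of FFT and PEFT

On standard Gaussian tasks, optimal linear PEFT has $S\equiv1$ and error $1-k/d$. At the other extreme, the map $x\mapsto\sqrt{2/\pi}\,\operatorname{sign}(x)$ has error $1-2/\pi<\frac12$ and uses no continuous parameter, but it is discontinuous. Theorem 4 says exactly how far $k$ continuous parameters can smooth out such jumps.

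Consider a small disturbance $z$ of the task, and suppose $k\ge3$. To first order, the ratio of the PEFT fluctuation to the FFT fluctuation is $|DF\,z|^2/|z|^2$. We average this ratio over tasks and minimize over rules with error $\delta\le\frac12$.

- For the worst direction $z$, the ratio is $S^2$. The optimum is $\Theta(d^2/k^2)$ by Theorem 4.
- For a uniformly random direction, its mean is $\|DF\|_{\mathrm F}^2/d\le kS^2/d$. The optimum is $\Theta(d/k)$ by Theorems 1 and 3.

Only the disturbance needs to be Gaussian. Let $X=Y+\sigma Z$, where $Y$ is arbitrary and $Z\sim\mathcal N(0,I_d)$ is independent of it. Suppose that $\mathbb E|F(X)-X|^2\le\delta\sigma^2d$ with $\delta\le\frac14$. With probability at least $\frac12$ over $Y$, the rule $z\mapsto(F(Y+\sigma z)-Y)/\sigma$ has error $2\delta$. Hence $\|S\|_p\ge cR_p$ again.

### 4.2 Marginal Cost of Accuracy

Removing half of the loss costs a Lipschitz constant of order $d/k$. Removing all but a fraction $2^{-k}$ costs only a constant factor more. Beyond that point the cost comes from rare failures. By Theorems 1 and 2, every $L$-Lipschitz rule with error $1/100$ on standard Gaussian tasks satisfies
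$$\mathbb P\big(|F(X)-X|^2>d/100\big)\ge\Big(\frac{cd}{kL}\Big)^k .$$

## 5 Related Work

**Parameter Counts and Robustness.** Our model and question come from [1]. Steele [5] studies the resistance of LoRA to label noise through its limited capacity. Bubeck and Sellke [6] bound the Lipschitz constant of an interpolating predictor in terms of its parameter count. Their covering argument needs a quantitatively bounded parametrization. Cohen, DeVore, Petrova and Wojtaszczyk [7] relate approximation by a Lipschitz encoder and a Lipschitz decoder to metric entropy. They point out that this requirement is stronger than stability of the composite map. We constrain only the composite. Every $\delta>0$ then becomes attainable, and $\delta=\frac12$ costs only $\Theta(d/k)$.

**Maps with Derivatives of Low Rank.** The closest mathematical work concerns the weak continuity of Jacobian minors, which prevents uniformly Lipschitz maps of rank $k$ from converging to the identity. The estimate of Brezis and Nguyen [8], applied directly to minors of order $k+1$, gives a Lipschitz lower bound of order $\delta^{-1/(2k)}$ with a dimension-dependent constant. For $k=d-1$, a qualitative threshold at $p=k$ appears in the work of Malý [9]. For Sobolev maps with singularities, low-rank approximation is possible for all $p<k+1$; see Hajłasz [10] and [11, 12]. To our knowledge, the sharp rates in Theorem 4 and their dependence on $d$ and $k$ are new. Theorem 1 is a routine use of Stein's identity [13].

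**Random Partitions.** Mapping space onto a skeleton goes back to Federer and Fleming [14]. Random tilings with small boundary appear in [15], and random partitions at many scales are used in [16, 17]. The logarithm at $p=k=1$ parallels the stretch of grids in trees [16]. Our single-scale quantizer is a Moreau–Yosida regularization, whose pieces form Edelsbrunner's mixed complex [18, 19]. Lemma 1 is a periodic version of classical estimates for Poisson–Voronoi faces [20]. The new part of the construction is the gluing of scales with exactly $k$ parameters and no loss in the dimension.

## Conclusion

In the quadratic model, a small parameter count forces sensitivity once a method is also required to be accurate. The optimal factor is $(d/k)\delta^{-1/k}$ in the worst case, and $d/k$ on average when $k\ge2$. No choice of parametrization, optimizer or discrete side information improves these rates.

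## Appendix A. Limitations

We use the quadratic model and report no experiments. Sensitivity refers to the training objective, not to adversarial inputs at test time. The bounds for finite $p$ use the assumption that rules are locally Lipschitz.

Theorem 3 shows that the lower bounds are optimal, but it is not a practical method. Its constants are large, $g$ encodes an infinite codebook, and the parameter $\Phi$ may jump even though the weights $g(\Phi)$ do not. A specific family such as small-rank LoRA may be unable to reach error $\frac12$ on isotropic tasks at any sensitivity.

## Appendix B. Proofs

Write $\kappa=k/d$. We use two properties of a $k$-parameter rule.

First, its range is a null set, as in Theorem 1 of [1].

Second, $\operatorname{rank}DF\le k$ almost everywhere. To see this, restrict $F$ to a translate of a coordinate $(k+1)$-plane and keep any $k+1$ output coordinates. The resulting map has null image in $\mathbb R^{k+1}$, so its Jacobian vanishes almost everywhere by the area formula. By Fubini's theorem, every minor of $DF$ of order $k+1$ vanishes almost everywhere.

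### B.1 Accuracy Forces Mean Sensitivity

*Proof of Theorem 1.* We may assume $\mathbb ES<\infty$. Gaussian integration by parts and Cauchy–Schwarz give
$$\mathbb E\operatorname{tr}DF(X)=\mathbb E\langle X,F(X)\rangle=d-\mathbb E\langle X,X-F(X)\rangle\ge(1-\sqrt\delta)\,d .$$
Since the rank is at most $k$, we have $\operatorname{tr}DF\le kS$ and $\operatorname{tr}DF\le\sqrt k\,\|DF\|_{\mathrm F}$. Both claims follow. ∎

### B.2 No Error Scale Can Be Skipped

*Proof of Theorem 2.* Put $u(x)=x-F(x)$ and $M=\{x:\rho<|u(x)|<2\rho\}$. We build a surjection that equals $F$ where the error is small and the identity where it is large. It must stretch $M$ over half of the Gaussian mass.

**The surjection.** Let $s(r)=1$ for $r\le\rho$ and $s(r)=0$ for $r\ge2\rho$. In between, let
$$s(r)=\frac{\kappa(1-t)}{\kappa+t},\qquad t=\frac r\rho-1 .$$
Define $G(x)=x-s(|u(x)|)\,u(x)$. This map is locally Lipschitz and moves each point by at most $2\rho$. For any $y$, the map $x\mapsto y+x-G(x)$ sends the closed ball of radius $2\rho$ about $y$ into itself. By Brouwer's theorem it has a fixed point, so $G$ is onto.

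Let
$$\Omega=\{y:|y|\le2\sqrt d,\ |u(y)|<2\rho\}\setminus F(\mathbb R^d).$$
By Markov's inequality, each of the two inequalities fails with probability at most $\frac14$. The range of $F$ is null, so $\mathbb P(X\in\Omega)\ge\frac12$.

Suppose $G(x)=y\in\Omega$. If $|u(x)|\le\rho$, then $y=F(x)$, which is excluded. If $|u(x)|\ge2\rho$, then $y=x$, which is also excluded. So $x$ lies in $M'=M\cap\{|G|\le2\sqrt d\}$. With $\gamma$ the Gaussian density, the area formula gives
$$\tfrac12\le\int_{M'}\gamma(G(x))\,|\det DG(x)|\,dx. \tag{1}$$

**The determinant.** Fix $x\in M'$ at which $DF$ exists and has rank at most $k$. Write $r=|u|$, $\xi=u/r$, $s=s(r)$ and $\tau=s/\kappa$. Then $sd=k\tau$ and $1+\tau=(1+\kappa)/(\kappa+t)$. The chain rule gives
$$DG=(I-W)+W\,DF,\qquad W=sI-a\,\xi\xi^\top,$$
where
$$0\le a=-rs'(r)=\frac{(1+t)\kappa(1+\kappa)}{(\kappa+t)^2}\le2\kappa(1+\tau)^2 .$$
With $\beta=3(1+\tau)^2$, we obtain $\|W\|\le\kappa\beta$ and $\|I-W\|\le\beta$.

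Choose an orthonormal basis with $d-k-1$ vectors in $\ker DF\cap\xi^\perp$, one more vector in $\ker DF$, and $k$ others. Their images under $DG$ have lengths at most $1-s$, $\beta$ and $\beta(1+\kappa S)$ respectively. Hadamard's inequality yields
$$|\det DG|\le(1-s)^{d-k-1}\beta^{k+1}(1+\kappa S)^k\le e^{-k\tau}(e\beta)^{k+1}(1+\kappa S)^k. \tag{2}$$

**The density.** We have $x=G+su$, with $|G|\le2\sqrt d$ and $|u|\le\sqrt d/5$. Hence
$$|x|^2-|G|^2\le\big(\tfrac45+\tfrac1{25}\big)sd\le k\tau ,$$
and so $\gamma(G(x))\le e^{k\tau/2}\gamma(x)$.

Combining this with (2) and $k+1\le2k$, the integrand in (1) is at most
$$\big[9e^2(1+\tau)^4e^{-\tau/2}\big]^k(1+\kappa S)^k\gamma(x)\le C^k(1+\kappa S)^k\gamma(x).$$
The theorem follows from (1). ∎

### B.3 A Quantizer at One Scale

Let $\Gamma\subset\mathbb R^b$ be a locally finite set of *sites*. Its covering radius is $\sup_v\operatorname{dist}(v,\Gamma)$. Let $K(v)$ be the convex hull of the sites nearest to $v$, and let $\nu(v)=\dim K(v)$.

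The points with a given set of nearest sites form a relatively open polyhedron of codimension $\nu$, called a *face*. Each set $\{\nu\ge m\}$ is a closed union of faces. For periodic $\Gamma$, let $A_l$ be the $(b-l)$-dimensional measure of $\{\nu=l\}$ per unit volume. In particular $A_0=1$.

**Lemma 1.** For each $b\ge1$ there is a periodic $\Gamma\subset\mathbb R^b$ with covering radius at most $1$ and $A_l\le(64b)^l$ for $0\le l\le b$.

*Proof.* Take a Poisson process on $\mathbb R^b/3\mathbb Z^b$ in which a ball of radius $r<\frac32$ contains $V(r)=(8r)^b$ points on average. Lift it to $\mathbb R^b$. Let $\mathcal E$ be the event that the covering radius is at most $1$. The torus has a $\frac12$-net, a grid, with at most $(4\sqrt b)^b$ points. Therefore
$$\mathbb P(\mathcal E^c)\le(4\sqrt b)^be^{-4^b}<\tfrac12 .$$

Fix $1\le l\le b$. Let $r_0(v)\le r_1(v)\le\cdots$ be the distances from $v$ to the sites. For $0<\eta<\frac12$, put
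$$T_\eta=\{v:r_0(v)\le1,\ r_l(v)\le r_0(v)+\eta\}.$$
Conditioning on $r_0(v)$ gives
$$\mathbb P(v\in T_\eta)\le\int_0^1V'(r)e^{-V(r)}\frac{(V(r+\eta)-V(r))^l}{l!}\,dr .$$
Since $V'=8bV^{1-1/b}$,
$$\limsup_{\eta\to0}\eta^{-l}\,\mathbb P(v\in T_\eta)\le\frac{(8b)^l}{l!}\int_0^\infty z^{l-l/b}e^{-z}dz\le(8b)^l. \tag{3}$$
The last step uses the convexity of $\alpha\mapsto\int_0^\infty z^\alpha e^{-z}dz$ on $[0,l]$.

On $\mathcal E$, the sites nearest to any point are lifts of distinct Poisson points, and they lie on a sphere. Almost surely, all such sets are affinely independent. A face of codimension $l$ then has exactly $l+1$ nearest sites $a_0,\dots,a_l$.

Let $U$ be the open set on which these sites are strictly closer than all others. The sets $U$ of different faces of codimension $l$ are disjoint. Define
$$f(v)=\big(|v-a_i|-|v-a_0|\big)_{i=1}^l .$$
The face is $U\cap f^{-1}(0)$, and $U\cap f^{-1}([0,\eta]^l)\subset T_\eta$. Each component of $f$ is $2$-Lipschitz, so the coarea formula gives
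$$2^l\operatorname{vol}(U\cap T_\eta)\ge\int_{[0,\eta]^l}\mathcal H^{b-l}\big(U\cap f^{-1}(z)\big)\,dz .$$
On the face, the gradients $(a_0-a_i)/r_0(v)$ are linearly independent. By the implicit function theorem, the lower limit of the integrand as $z\to0$ is at least the measure of the face.

Sum over faces modulo the period, and apply Fatou's lemma and (3). This gives $\mathbb E[A_l\mathbf 1_{\mathcal E}]\le(16b)^l$. Thus $A_l\mathbf 1_{\mathcal E}>(64b)^l$ has probability at most $4^{-l}$. Since $\frac12+\sum_{l\ge1}4^{-l}<1$, a suitable realization exists. ∎

**Lemma 2.** There is a random locally finite $\Gamma\subset\mathbb R^d$ with covering radius at most $1$ such that, for all $x$, all $\eta>0$ and all integers $m\ge0$,
$$\mathbb P\big(\operatorname{dist}(x,\{\nu\ge m\})\le\eta\big)\le100^k(512\,\eta/\kappa)^m .$$

*Proof.* Write $d=b_1+\dots+b_k$ with $1\le b_i\le2/\kappa$. Take the product of the corresponding sets from Lemma 1, scale it by $k^{-1/2}$, and translate it uniformly over a period cell. The covering radius is at most $1$.

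Faces of the product are products of faces, and the scaling multiplies $A_l$ by $k^{l/2}$. Therefore
$$A_l\le\binom{l+k-1}{l}\big(128\sqrt k/\kappa\big)^l\le2^k\big(256\sqrt k/\kappa\big)^l .$$

A point $v$ of $\{\nu\ge m\}$ nearest to $x$ lies in a face of some codimension $l\ge m$, and $x-v$ is orthogonal to that face. So the probability is at most $\sum_{l\ge m}A_l\,\omega_l\,\eta^l$, where $\omega_l$ is the volume of the unit ball in $\mathbb R^l$.

Integrating $e^{-\pi|z|^2}$ over the ball of radius $\sqrt k$ shows that $\omega_lk^{l/2}\le e^{\pi k}$. The probability is thus at most
$$(2e^\pi)^k\sum_{l\ge m}(256\,\eta/\kappa)^l .$$
As $4e^\pi<100$, this proves the claim when $512\,\eta\le\kappa$. Otherwise the claim is trivial. ∎

**Lemma 3.** Let $\Gamma$ have covering radius at most $1$, and let $L>1$. Each $x$ has a unique representation
$$x=(1-1/L)\,v(x)+Q(x)/L,\qquad Q(x)\in K(v(x)).$$
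The map $Q$ is $L$-Lipschitz, $|Q(x)-x|\le1$, and $|v(x)-x|\le1/L$.

*Proof.* The convex function $\phi(v)=\max_{a\in\Gamma}(\langle a,v\rangle-|a|^2/2)$ has subdifferential $K(v)$. The representation is the optimality condition for the strongly convex function
$$v\mapsto\tfrac12(1-1/L)|v|^2+\phi(v)/L-\langle x,v\rangle .$$
This gives existence and uniqueness. Monotonicity of the subdifferential gives
$$\langle x-x',Q(x)-Q(x')\rangle\ge|Q(x)-Q(x')|^2/L,$$
which is the Lipschitz bound. The other two bounds follow from $|Q(x)-v(x)|\le1$. ∎

### B.4 One Rule for All Moments

*Proof of Theorem 3.* Let $N=\lceil\log_2(1600/\delta)\rceil$. Rescaling tasks and updates together changes neither error nor sensitivity, so assume $\mathbb E|X|^2=4^N$. For $j\ge0$, put
$$w_j=2^{\min(j,N)},\qquad L_j=10^8\,w_j^{1/k}/\kappa .$$
Then $L_j\le L_{j+1}\le2L_j$.

**Quantizers.** Take copies $\Gamma_j$ of the set in Lemma 2, independent of each other and of $X$. Let $K_j,\nu_j$ be the associated hulls and dimensions. Let $v_j,Q_j$ be given by Lemma 3 with $L=L_j$.

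Fix a smooth $\chi$ with $\chi=0$ on $[0,2]$, $\chi=1$ on $[4,\infty)$ and $0\le\chi'\le1$. The map $\psi(y)=\chi(|y|)y$ is smooth and $5$-Lipschitz, and moves points by at most $4$. Define
$$q_j(x)=2^j\psi\big(Q_j(2^{-j}x)\big),\qquad n_j(x)=\nu_j\big(v_j(2^{-j}x)\big).$$
Then
$$q_j\text{ is }5L_j\text{-Lipschitz},\qquad|q_j(x)-x|\le5\cdot2^j,\qquad q_j(x)=0\ \text{ if }|x|\le2^j. \tag{4}$$

**The rule.** Interpolating between scales $j$ and $j+1$ may need more than $k$ parameters on the set
$$B_j=\{y:|y|>2^j,\ n_j(y)+n_{j+1}(y)\ge k\}.$$
We choose the scale so as to avoid this. Let
$$h_j(x)=2^{j+1}-L_j\operatorname{dist}(x,B_j),\qquad h(x)=\max\Big\{1,\ \sup_{j\ge0}h_j(x)\Big\},$$
with $h_j=-\infty$ if $B_j$ is empty.

Call $j$ *active* at $x$ if $h_j(x)>0$. Since $L_j\ge4$, this implies $|x|>2^{j-1}$. So only finitely many indices are active on any bounded set, and $h$ is finite and locally Lipschitz.

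Write $h(x)=(1+\alpha)2^j$ with $j\ge0$ and $0\le\alpha<1$, and set
$$F(x)=(1-\alpha)\,q_j(x)+\alpha\,q_{j+1}(x).$$

**The rule has $k$ parameters.** In this formula $h(x)<2^{j+1}$, so $x\notin B_j$. If $|x|\le2^j$, then $F(x)=0$ by (4). Otherwise $n_j(x)+n_{j+1}(x)\le k-1$, and
$$F(x)=(1-\alpha)2^j\psi(a)+\alpha2^{j+1}\psi(a'),\qquad(\alpha,a,a')\in[0,1]\times K\times K'.$$
Here $K,K'$ are polytopes spanned by sites, and $1+\dim K+\dim K'\le k$.

There are countably many triples $(j,K,K')$. Hence the range of $F$ lies in $\bigcup_{i\ge1}g_i([0,1]^k)$ for some smooth maps $g_i:\mathbb R^k\to\mathbb R^d$. Take a smooth $\zeta$ that equals $1$ on $[0,1]^k$ and is supported in $(-1,2)^k$. The single smooth map
$$g(\Phi)=\sum_{i\ge1}(\zeta g_i)(\Phi-3i\,e_1)$$
has all these sets in its image.

**Pointwise bounds.** Let $J=J(x)$ be the largest index active at $x$, or $0$ if there is none. Near $x$ we have $h=\max\{1,h_0,\dots,h_J\}$. There $h$ is $L_J$-Lipschitz and at most $2^{J+1}$, so only $q_0,\dots,q_{J+1}$ receive positive weight.

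The interpolation is continuous and piecewise linear in the value of $h$, with slopes $|q_{j+1}-q_j|/2^j\le15$. Thus $F$ is locally Lipschitz, and (4) gives
$$|F(x)-x|\le10\cdot2^J,\qquad S(x)\le5L_{J+1}+15L_J\le25L_J. \tag{5}$$
In particular, every realization of $F$ is Lipschitz with constant $25L_N\le CR_\infty$.

**Coarse scales are rarely active.** Suppose $j$ is active at a fixed $x$. Then some $y\in B_j$ has $|y-x|<2^{j+1}/L_j$. For some $m\in\{0,\dots,k\}$ we have $n_j(y)\ge m$ and $n_{j+1}(y)\ge k-m$. By Lemma 3,
$$\operatorname{dist}\big(2^{-j}x,\{\nu_j\ge m\}\big)\le\frac3{L_j},\qquad\operatorname{dist}\big(2^{-j-1}x,\{\nu_{j+1}\ge k-m\}\big)\le\frac3{L_j}.$$
For each $m$, these two events are independent. Lemma 2 gives
$$\mathbb P(j\text{ is active at }x)\le(k+1)\,10^{4k}\Big(\frac{1536}{\kappa L_j}\Big)^k\le\frac1{w_j}.$$

Now let $J=J(X)$, and take probabilities over both the sites and the task. For $j\ge1$,
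$$\mathbb P(J=j)\le\mathbb P(|X|>2^{j-1})/w_j. \tag{6}$$

**Error.** By (6),
$$\mathbb E\,4^J\le\sum_{j=0}^N2^j+2^{-N}\,\mathbb E\sum_{j:\,2^j<2|X|}4^j\le\Big(2+\frac{16}3\Big)2^N\le8\cdot2^N .$$
With (5), this gives $\mathbb E|F(X)-X|^2\le800\cdot2^N\le\frac\delta2\,\mathbb E|X|^2$.

**Moments.** By (6) and Markov's inequality,
$$\mathbb P(J\ge N)\le2^{-N}\Big(1+\sum_{j>N}4^{N-j+1}\Big)\le3\cdot2^{-N}.$$
Since $L_j$ is constant for $j\ge N$, for finite $p$ we obtain
$$\mathbb E\,S^p\le3\,(C/\kappa)^p\sum_{j=0}^N2^{j(p/k-1)}.$$
Using $1-2^{-z}\ge z/2$ on $[0,1]$, the sum is at most

- $2k/(k-p)\le2(p+1)$ if $p<k$;
- $N+1\le C\log(1/\delta)$ if $p=k$;
- $2p\,(3200/\delta)^{p/k-1}$ if $p>k$.

In every case $\mathbb ES^p\le(C_1R_p)^p$, with $C_1$ universal.

**Fixing the sites.** Apply Markov's inequality over the sites. The rule fails to have error $\delta$ with probability at most $\frac12$. For each finite $p$, it has $\|S\|_p>4C_1R_p$ with probability at most $4^{-p}$. These probabilities sum to at most $\frac56$, so some realization meets all the requirements. ∎

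### B.5 Sharp Law of Sensitivity

*Proof of Theorem 4.* The upper bound is Theorem 3. If $p<k$ or $\delta>1/100$, then $R_p\le100\,d/k$, and Theorem 1 gives the lower bound.

Assume now that $p\ge k$ and $\delta\le1/100$. Theorem 1 gives $\kappa\|S\|_p\ge0.9$, so
$$\|1+\kappa S\|_p\le3\kappa\|S\|_p .$$

If $p>k$, apply Theorem 2 with $\rho=\sqrt d/10$. The event there has probability at most $100\delta$. Hölder's inequality gives
$$c^k\le\|1+\kappa S\|_p^k\,(100\delta)^{1-k/p},$$
and hence $\kappa\|S\|_p\ge c'\delta^{-(1/k-1/p)}$. This includes $p=\infty$.

If $p=k$, apply Theorem 2 with $\rho=2^i\sqrt{\delta d}$ for each integer $0\le i\le\log_2\frac1{10\sqrt\delta}$. The events are disjoint, and there are at least $c'\log(1/\delta)$ of them. Summing gives
$$\|1+\kappa S\|_k^k\ge c^kc'\log(1/\delta),$$
which completes the proof. ∎

### B.6 Exchange Rate Between Sensitivity and Parameters

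*Proof of Theorem 5.* Rotate so that $\Sigma$ is diagonal.

For the lower bound, put $t_i=\mathbb E\,\partial_iF_i(X)$. Integration by parts gives $\mathbb E[X_i(X_i-F_i(X))]=\lambda_i(1-t_i)$. By Cauchy–Schwarz,
$$\mathbb E(X_i-F_i(X))^2\ge\lambda_i(1-t_i)^2 .$$
The absolute values of the diagonal entries of a matrix sum to at most its nuclear norm, so $\sum_i|t_i|\le kL$. Hence at most $2kL$ indices have $t_i>\frac12$. The remaining indices contribute at least $\frac14\mathrm{Tail}(2kL)$.

For the upper bound, let $m=\min\{d,\lfloor ckL\rfloor\}$ and project onto the first $m$ coordinates. This costs $\mathrm{Tail}(ckL)$. If $m\le k$, the projection is already an admissible rule. Otherwise, follow it with the rule of Theorem 3 in dimension $m$, with $\delta=2^{-k}$. This adds at most $2^{-k}\operatorname{tr}\Sigma$ to the squared error. The Lipschitz constant is at most $2Cm/k$, which is at most $L$ when $c\le1/(2C)$. ∎
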